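# Optimal Dimension-independent Approximation on Manifolds using Transformers with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data lie on a $d$-dimensional manifold in $\mathbb R^D$, the accuracy of a network of given size should be decided by the manifold and not by $D$. Shi and Labate proved such a statement for single-head ReLU-transformers with token dimension five. With $O(N)$ blocks and tokens, they approximate $\beta$-Hölder functions, $\beta\le1$, with error $O(2^{d_e}N^{-\beta/d_e})$, where $d_e\ge 19872\,d$. We prove that the same architecture, with $L$ blocks and $l$ tokens, attains the error $O\big(((L+l)L\log l)^{-\beta/d}\big)$ for every $\beta>0$, while its block weights and hidden states stay bounded by a constant. At their network size this is $(N^2\log N)^{-\beta/d}$, a rate that no ReLU feed-forward architecture with $O(N)$ parameters attains. If biases may depend on the token, as in their construction, the rate becomes $(N^3\log N)^{-\beta/d}$. The multiplicative constant depends on the manifold only through its dimension and volume. We prove matching lower bounds, for every ratio of $L$ to $l$, among networks with polynomially bounded weights and states. For $\beta\le1$ the constant is also sharp up to an absolute factor.

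**Keywords:** approximation theory; bit extraction; Hölder continuity; manifold learning; optimal rates; transformer networks.

## 1. Introduction

A transformer [1] can be enlarged without changing the size of its blocks: one can stack more blocks, or let them act on more tokens. A new block adds parameters and a round of computation. A new token adds only a positional vector, but every block can read it. For data on a low-dimensional manifold, this leads to the following question.

*What accuracy can be reached with $L$ blocks of fixed size and $l$ tokens, and which features of the manifold enter the answer?*

Let $\mathcal M\subset[0,1]^D$ be a compact $d$-dimensional manifold with reach $\tau$ and volume $V_{\mathcal M}$. Let $f$ be $\beta$-Hölder with norm at most $M$, where $\beta\le1$. Assume that $\mathbf 0\in\mathcal M$ and $V_{\mathcal M}/\tau^d\ge(21/(2\sqrt d))^d$. The main theorem of Shi and Labate [2] gives a single-head ReLU-transformer $T$ with $L=(d_e+1)N+1$ blocks and $l=d_eN$ tokens such that

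$$\max_{\mathcal M}|T-f|\le 3\cdot2^{d_e+3}d^\beta M\operatorname{diam}(\mathcal M)\,N^{-\beta/d_e},\tag{1}$$

where $d_e=\lceil 828(24d+2d\log(9\sqrt d/\tau)+\log(2V_{\mathcal M}^2))\rceil\ge19872\,d$.

Our main result (Theorem 1) keeps their architecture and replaces (1) by

$$\max_{\mathcal M}|T-f|\le C\,d^{\beta/2}M\left(\frac{V_{\mathcal M}}{(L+l)\,L\log l}\right)^{\beta/d}.\tag{2}$$

It holds for all $L$ and $l$ above a threshold that does not depend on $D$. For $\beta\le1$ the constant $C$ is absolute. For $\beta>1$ it depends only on $d$ and $\beta$. Theorem 2 gives the corresponding lower bound.

### 1.1. Why the constant and the weights matter

A constant can be independent of $D$ and still be very large. If $\operatorname{diam}(\mathcal M)\ge1$, the right side of (1) exceeds the trivial bound $M$ unless $N\ge2^{d_e^2/\beta}$. In (2) the exponential factor is absent, and the reach affects only the threshold.

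The size of the weights matters for optimality. A bound on the weights and hidden states limits how much one block can magnify a perturbation, and hence how much information the network can use. Our construction reaches this limit.

### 1.2. Literature review

Feed-forward ReLU networks approximate functions on manifolds through local charts [3,4] or through a global random projection [5], the method followed in [2]. Their fastest rates rely on bit extraction [6,7]. With $N$ parameters, the optimal rate on a $d$-dimensional cube is $N^{-2\beta/d}$ [8–10]. Width–depth versions are known on cubes [11] and on sets of low Minkowski dimension [12]. Bit extraction with controlled weights, and the related covering numbers, are studied in [13,14].

For transformers on manifolds, Havrilla and Liao [15] reach accuracy $\varepsilon$, for $\beta\le1$, with $O(\varepsilon^{-d/\beta})$ tokens and ReLU heads. Z. Shi and Liao [16] obtain the same orders with two softmax blocks of embedding dimension $D+4$. The geometric factor in (2) already appears in their token count. On cubes, He et al. [17] use $O(\varepsilon^{-d/\beta})$ blocks of bounded width and prove a lower bound that does not match. De Feo [18] and Hong, Ko and Song [19] transfer feed-forward rates to transformers, and the latter ask whether attention can provably improve on those rates. Finally, Yang, Srebro and Li [20] show that the product of parameter count, depth and a logarithm involving the context length governs the VC dimension of hard-attention transformers. Estimate (2) is an approximation law of the same form.

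Several ideas in our proof come from earlier work. Tokens serve as the memory of a programmable machine in [21]. Extracting many bits per layer is from [7], and composing sawtooth functions is from [22]. A shared dictionary of local profiles and shifted grids are used in [8] and [9], respectively. Localization by differences of squared distances, which are affine in the input, is used in [16].

### 1.3. The role of ReLU attention

ReLU attention sums over the tokens without normalization. With weights of order one, a few blocks can therefore multiply a number by $l$, or evaluate a piecewise linear function whose $l$ nodal values are stored in the tokens. In particular, they can extract about $\log l$ bits from a real number. The network stores about $L+l$ real numbers and can reach about $L\log l$ bits of each. This explains the product in (2). The identities involved are exact and specific to ReLU attention, and we make no claim about softmax.

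### 1.4. Our contributions

- *A joint rate in blocks and tokens.* We prove (2) for every $\beta>0$, with one head, token dimension five, and bounded weights and states. With token-dependent biases, $L+l$ is replaced by $Ll$.
- *A sharp constant.* For $\beta\le1$, the constant is $d^{\beta/2}MV_{\mathcal M}^{\beta/d}$ up to an absolute factor.
- *Matching lower bounds.* Both rates are optimal among networks whose weights and states are polynomially bounded in $l$. They are optimal without any such bound when $l=O(1)$ or $L=O(\log l)$.
- *A gain over feed-forward networks.* For equal parameter counts, the rate beats the optimal ReLU feed-forward rate by a power of a logarithm.

Section 2 fixes the notation. Section 3 states the two theorems, which are proved in Sections 3.1 and 3.2.

## 2. Notation and Definitions

We write $\{t\}=t-\lfloor t\rfloor$ and

$$\varrho(t)=\max\{0,t\},\qquad \Delta(t)=\varrho(1-|t|),\qquad \zeta(t)=\operatorname{dist}(t,2\mathbb Z),\qquad [t]_Z=\max\{-Z,\min\{t,Z\}\}.$$

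The open Euclidean ball is $B(\mathbf x,\rho)$. The volume $\omega_d$ of the unit ball of $\mathbb R^d$ satisfies $(2/\sqrt d)^d\le\omega_d\le(5/\sqrt d)^d$. For $\beta>0$ we set $s=\lceil\beta\rceil-1$. The order of a multi-index $\alpha$ is $|\alpha|$.

The letters $C,c,\Gamma$ denote positive constants that depend only on $d$ and $\beta$ and may change between occurrences. We always take $\Gamma\ge2$. **When $\beta\le1$, the constants $C,c$ are absolute and $\Gamma\le C^d$.**

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and volume $V_{\mathcal M}$. Its reach $\tau$ is the supremum of the distances within which the nearest point on $\mathcal M$ is unique. Given $\mathbf x\in\mathcal M$ and an orthonormal basis of the tangent space at $\mathbf x$, let $\pi_{\mathbf x}(\mathbf y)\in\mathbb R^d$ be the coordinates of the tangential projection of $\mathbf y-\mathbf x$. By Lemma 1 below, $\pi_{\mathbf x}$ has a local inverse $\phi_{\mathbf x}:B(\mathbf 0,\tau/8)\to\mathcal M$, which we call a *tangent chart*.

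**Definition 1** (Hölder class). For $\beta\le1$, the class $\mathcal H(\beta,\mathcal M,M)$ consists of the functions $f:\mathcal M\to[-M,M]$ with $|f(\mathbf x)-f(\mathbf y)|\le M\|\mathbf x-\mathbf y\|_2^\beta$. For $\beta>1$, it consists of the functions $f$ such that, for every tangent chart, $g=f\circ\phi_{\mathbf x}$ is of class $C^s$ and

$$|\partial^\alpha g|\le M\quad(|\alpha|\le s),\qquad|\partial^\alpha g(\mathbf u)-\partial^\alpha g(\mathbf u')|\le M\|\mathbf u-\mathbf u'\|_2^{\beta-s}\quad(|\alpha|=s).$$

For $\beta\le1$ these are the conditions used in the proof of (1).

**Definition 2** (Transformer network [2]). The network maps $\mathbf x\in\mathbb R^D$ to hidden states $H_t\in\mathbb R^{5\times l}$ by

$$H_0=\mathbf e_1(U\mathbf x)^\top+P,\qquad H_t'=H_{t-1}+V_tH_{t-1}\,\varrho\big((K_tH_{t-1})^\top Q_tH_{t-1}\big),\qquad H_t=H_t'+FFN_t(H_t').$$

Here $U\in\mathbb R^{l\times D}$, $P\in\mathbb R^{5\times l}$ and $Q_t,K_t,V_t\in\mathbb R^{5\times5}$. The map $FFN_t$ is a ReLU network with at most three affine layers and width at most five, applied to each column. The output $T(\mathbf x)$ is the sum of the first row of the last state.

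The embedding in [2] repeats periodically the entries of a vector whose length divides $l$. Definition 2 is the case of length $l$, which contains the others.

**Definition 3** (Network classes). The class $\mathcal T(L,l)$ consists of the networks with $l$ tokens and at most $L$ blocks. It is the class $\mathcal T(L,l,5,3,5)$ of [2]. The class $\mathcal T^{\rm pos}(L,l)$ also allows the biases of each $FFN_t$ to depend on the column, as they do in the construction in [2]. We set

$$W=L+l\ \text{ for }\mathcal T(L,l),\qquad W=Ll\ \text{ for }\mathcal T^{\rm pos}(L,l).$$

Up to an absolute factor, $W$ is the number of parameters outside $U$.

**Definition 4** (Bounded network). A network is *$R$-bounded* if all weights and biases of its blocks, and all entries of every $H_t(\mathbf x)$ with $t\ge0$ and $\mathbf x\in\mathcal M$, have absolute value at most $R$. The value $R=\infty$ imposes no restriction.

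## 3. Results

Both theorems apply to either class of Definition 3, with its own value of $W$.

**Theorem 1.** *Let $\beta,M>0$. There is a constant $C_1=C_1(d,\beta)$ with the following property. If*

$$\min\{L,l\}\ge C_1\left(\frac{V_{\mathcal M}}{\tau^d}+\tau+\frac1\tau\right),\tag{3}$$

*then for every $f\in\mathcal H(\beta,\mathcal M,M)$ the class contains a $\max\{4,M\}$-bounded network $T$ with*

$$\max_{\mathbf x\in\mathcal M}|T(\mathbf x)-f(\mathbf x)|\le C\,d^{\beta/2}M\left(\frac{V_{\mathcal M}}{WL\log l}\right)^{\beta/d}.\tag{4}$$

*The matrix $U$ has at most $C_1V_{\mathcal M}/\tau^d$ nonzero rows.*

**Theorem 2.** *Let $\beta,M>0$, and let $D_0$ be the dimension of the affine hull of $\mathcal M$. There is $N_1=N_1(\mathcal M,\beta,M)$ with the following property. Let $L\ge1$, $l\ge2$, $L+l\ge N_1$ and $R\in[2,\infty]$, and put*

$$\Lambda=\min\{\log(lR),\ L+\log l,\ l^2\}.$$

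*Then there is $f\in\mathcal H(\beta,\mathcal M,M)$ such that every $R$-bounded network $T$ in the class satisfies*

$$\max_{\mathbf x\in\mathcal M}|T(\mathbf x)-f(\mathbf x)|\ge c\,d^{\beta/2}M\left(\frac{V_{\mathcal M}}{(W+D_0l)\,L\Lambda}\right)^{\beta/d}.\tag{5}$$

**Remark 1** (Comparison with (1)). Take $L=(d_e+1)N+1$ and $l=d_eN$, and use $T=0$ when (3) fails. For every $N\ge1$, the error is then at most

$$C'M\big(N^2\log(N+1)\big)^{-\beta/d}\ \text{ in }\mathcal T(L,l),\qquad C'M\big(N^3\log(N+1)\big)^{-\beta/d}\ \text{ in }\mathcal T^{\rm pos}(L,l).$$

The constant $C'=C'(d,\beta,\tau,V_{\mathcal M})$ does not depend on $D$.

**Remark 2** (Optimality). We have $W+D_0l\le(1+D_0)W$. Hence, on every fixed manifold, (4) and (5) have the same order whenever $\Lambda=O(\log l)$ and $R\ge\max\{4,M\}$. This covers all ratios of $L$ to $l$ if $R$ is polynomial in $l$. It covers $R=\infty$ if $l=O(1)$ or $L=O(\log l)$.

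The term $D_0l$ counts the parameters of $U$. Suppose that $\beta\le1$ and $\max\{4,M\}\le R\le l$. If $D_0\le2^d$ or $D_0l\le W$, the two bounds differ only by an absolute factor.

**Remark 3** (Feed-forward networks). A ReLU feed-forward architecture with $N$ parameters has VC dimension $O(N^2)$ [23, Chapter 8]. By the argument of [8], applied to the test functions of Section 3.2, its worst-case error is at least of order $N^{-2\beta/d}$. For a fixed manifold, the networks in $\mathcal T(N,N)$ have $O(N)$ parameters and attain $(N^2\log N)^{-\beta/d}$. Thus ReLU attention gives a logarithmic improvement of the kind asked for in [19]. The comparison counts parameters, not arithmetic operations.

**Example 1** (Spheres). Let $\mathcal M$ be a $d$-sphere of radius $1/2$ in $[0,1]^D$, and let $\beta\le1$ and $M=1$. Then $D_0=d+1$, and $\sqrt d\,V_{\mathcal M}^{1/d}$ lies between two positive absolute constants. For all large $L$ and $l$, the optimal worst-case error of $4$-bounded networks therefore lies between $c\,(WL\log l)^{-\beta/d}$ and $C\,(WL\log l)^{-\beta/d}$. These constants depend on none of $D$, $d$ and $\beta$.

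### 3.1. Proof of Theorem 1

The proof has four stages.

1. *Realization.* A bounded transformer can execute arithmetic programs with lookup tables (Lemma 2).
2. *Storage.* A table of length $S$ and $O(m)$ instructions can store and retrieve $Sm$ numbers (Lemma 3).
3. *Approximation on cubes.* A few stored numbers describe a function on about $\log S$ grid cells (Lemmas 4 and 5).
4. *Localization.* Tangent charts (Lemma 1) reduce the manifold to cubes. The number of calls to the cube program is independent of the number of charts.

**Lemma 1** (Tangent charts). *The map $\pi_{\mathbf x}$ is a diffeomorphism from $\mathcal M\cap B(\mathbf x,\tau/4)$ onto an open set containing $B(\mathbf 0,\tau/8)$, and its inverse is $2$-Lipschitz. For $0<\rho\le\tau/4$,*

$$\omega_d(\rho/2)^d\le\operatorname{vol}\big(\mathcal M\cap B(\mathbf x,\rho)\big)\le\omega_d(2\rho)^d.\tag{6}$$

**Proof.** Let $\Pi_{\mathbf y}$ be the orthogonal projection onto the tangent space at $\mathbf y$. We use two known inequalities for points of $\mathcal M$:

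$$\|(I-\Pi_{\mathbf y})(\mathbf y'-\mathbf y)\|_2\le\frac{\|\mathbf y'-\mathbf y\|_2^2}{2\tau},\qquad\|\Pi_{\mathbf x}-\Pi_{\mathbf y}\|_{\rm op}\le\frac{\|\mathbf x-\mathbf y\|_2}{\tau}.$$

The first is [24, Theorem 4.18]. The second follows from the bound $\sin(\vartheta/2)\le\|\mathbf x-\mathbf y\|_2/(2\tau)$ on the largest angle $\vartheta$ between the tangent spaces [25].

For $\mathbf y,\mathbf y'\in\mathcal M\cap B(\mathbf x,\tau/4)$ they give $\|(I-\Pi_{\mathbf x})(\mathbf y'-\mathbf y)\|_2\le\frac12\|\mathbf y'-\mathbf y\|_2$. Therefore

$$\|\pi_{\mathbf x}(\mathbf y')-\pi_{\mathbf x}(\mathbf y)\|_2\ge\tfrac12\|\mathbf y'-\mathbf y\|_2 .$$

So $\pi_{\mathbf x}$ is a diffeomorphism onto an open set, with $2$-Lipschitz inverse. The image meets $B(\mathbf 0,\tau/8)$ in a relatively closed set, because $\mathcal M$ is compact and $\|\mathbf y-\mathbf x\|_2\le2\|\pi_{\mathbf x}(\mathbf y)\|_2$. By connectedness it contains that ball.

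Finally, the image of $\mathcal M\cap B(\mathbf x,\rho)$ lies between $B(\mathbf 0,\rho/2)$ and $B(\mathbf 0,\rho)$. Since $\pi_{\mathbf x}$ is $1$-Lipschitz and its inverse is $2$-Lipschitz, (6) follows. □

**Definition 5** (Program). A program with *range* $Z\ge2$ is a finite list of instructions acting on registers with values in $[-Z,Z]$. Each instruction reads specified registers $y,y'$ and writes to a specified register one of

$$[\lambda y+\lambda'y'+\lambda'']_Z,\qquad[yy']_Z,\qquad\varrho(y),\qquad\zeta(y),\qquad t_y .$$

The constants $\lambda,\lambda',\lambda''$ lie in $[-Z,Z]$. The last instruction is a *lookup*. It carries its own table $t_0,\dots,t_{S-1}\in[-Z,Z]$, with $S\le Z/2$. If $y\notin\{0,\dots,S-1\}$, it may return any number in $[-Z,Z]$. Statements about a program must hold for all such choices.

Absolute values, minima and $\Delta$ each take $O(1)$ instructions. So does the floor function away from its jumps. Indeed, let $0<\eta\le1$, $t\ge0$ and $\{t\}\le1-\eta$. Then

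$$\lfloor t\rfloor=t-\frac12-\frac{\zeta(t+\eta)-\zeta(t)}{\eta}\Big(\zeta(t)-\frac12\Big),\tag{7}$$

because the difference quotient equals $(-1)^{\lfloor t\rfloor}$. No clipping occurs in (7) if $Z\ge\max\{t+2,1/\eta\}$.

**Lemma 2** (Realization). *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $Z\ge l$ be a power of two. Consider a nonempty program with range $Z$ that has*

- *at most $c_0l$ registers,*
- *at most $c_0L\log l/\log Z$ instructions,*
- *at most $c_0W$ table entries in total.*

*Suppose that the initial register values are affine functions of $\mathbf x$, bounded by $Z$ on $\mathcal M$. Then the class contains a $\max\{4,M\}$-bounded network with $T(\mathbf x)=M[y(\mathbf x)]_1$ on $\mathcal M$, where $y(\mathbf x)$ is an output of the program. Each nonconstant input uses one nonzero row of $U$.*

**Proof.** Implied constants in this proof are absolute. Since $l\ge1/c_0$, we may assume that $l$ is large. Put $\kappa=\log Z/\log l\ge1$. Write the $i$-th column of the hidden state as

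$$\mathbf h_i=(v_i,a_i,b_i,p_i,1)^\top,\qquad p_i=i/l.$$

Row $v$ is the memory, and rows $a,b$ are workspace. The last two rows never change. Between the operations below, all entries lie in $[-1,1]$.

**Step 1: Two kinds of blocks.**

An *F-block* has $V=0$ and one hidden feed-forward layer. It adds to one row a linear combination of at most five ReLUs of affine functions of the column. It can replace a row $y$ by an affine function $\lambda$ of the column, by $\varrho(y)$, or by $[y]_t$, since

$$\lambda=y+\varrho(\lambda-y)-\varrho(y-\lambda),\qquad\varrho(y)=y+\varrho(-y),\qquad[y]_t=y-\varrho(y-t)+\varrho(-y-t).$$

An *A-block* has $FFN=0$. Because of the constant row, affine functions $\lambda,\mu,\nu$ of a column are linear forms. Choose

$$K\mathbf h=(\mu(\mathbf h),1,0,0,0)^\top,\qquad Q\mathbf h=(1,\nu(\mathbf h),0,0,0)^\top,$$

and let $V$ have the single nonzero row $\lambda$. In column $i$, the block adds to that row

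$$\sum_{j=1}^l\lambda(\mathbf h_j)\,\varrho\big(\mu(\mathbf h_j)+\nu(\mathbf h_i)\big).$$

**Step 2: Operations on rows.**

*Amplification.* Let $1\le\xi\le l$. Clip a row $y$ to $[-1/\xi,1/\xi]$. Then apply two A-blocks with $\mu=0$ and $(\lambda,\nu)=\pm((\xi-1)/l,\ y)$. They multiply the positive and the negative entries by $\xi$, so the result is $[\xi y]_1$. Since $[\xi[\xi'y]_1]_1=[\xi\xi'y]_1$ for $\xi,\xi'\ge1$, a factor up to $l^n$ costs at most $3n$ blocks.

*Reading.* Let $y$ be one of the rows $a,b$. Let $\nu$ be a constant or the other workspace row, and suppose it has the same value $t\in[-1,1]$ in every column. Set $y$ to zero and apply three A-blocks with

$$(\lambda,\mu)=(v/l,\,-p+1/l),\qquad(-2v/l,\,-p),\qquad(v/l,\,-p-1/l).$$

All scores are at most $1$, so the entries stay in $[-4,4]$. Because $\Delta(u)=\varrho(u+1)-2\varrho(u)+\varrho(u-1)$, every entry of $y$ now equals $l^{-2}\tilde v(lt)$, where

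$$\tilde v(u)=\sum_{j=1}^lv_j\Delta(u-j)\in[-1,1].$$

Amplification by $l^2$ gives $\tilde v(lt)$. This is the linear interpolant of the memory at the address $lt$. In particular, $t=k/l$ copies $v_k$ into all columns of $y$.

*Multiplication.* Suppose that rows $a$ and $b$ are constant across columns. The A-block with $\lambda=-a/l$, $\mu=0$ and $\nu=1-b\ge0$ replaces $a$ by $a-a(1-b)=ab$.

*Writing.* To put $a_k$ into cell $k$, set $b$ to zero and add

$$\varrho\big(p_i-\tfrac{k-1}l\big)-2\varrho\big(p_i-\tfrac kl\big)+\varrho\big(p_i-\tfrac{k+1}l\big)=\Delta(i-k)/l.$$

After amplification by $l$, we have $b_k=1$ and $b_i=0$ for $i\ne k$. Now add to $v_i$ the quantity

$$\varrho(a_i-v_i-2+2b_i)-\varrho(v_i-a_i-2+2b_i).$$

It equals $a_k-v_k$ for $i=k$ and vanishes otherwise.

All these operations keep weights and states in $[-4,4]$. Combining them, we can write any of

$$v_iv_j,\qquad\varrho(v_i),\qquad\tilde v(lv_i)$$

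into a prescribed cell using $O(1)$ blocks. We can also write $[\lambda v_i+\lambda'v_j+\lambda'']_1$, for constants bounded by $l^n$ with $n\ge1$, using $O(n)$ blocks. To do so, form the combination divided by $3l^n$ and then amplify.

**Step 3: Arithmetic instructions.**

Let $l'=\lfloor l/4\rfloor$ and reserve three disjoint intervals of memory cells.

- The first has $l'$ cells. It holds each register $y$ as $y/Z$, together with $O(1)$ scratch cells.
- The second starts at a cell $j_0$ and holds $\zeta(0),\zeta(1),\dots,\zeta(l')$.
- The third has $l'$ cells and is used for tables.

The matrices $U$ and $P$ supply the initial contents.

By Step 2, the first three instructions of Definition 5 cost $O(\kappa)$ blocks each. For example, $[yy']_Z/Z=[Z(y/Z)(y'/Z)]_1$.

For the fourth instruction, let $q\le l'$ be a positive integer. Then

$$\zeta(qt)=\tilde v(j_0+qt)\quad(0\le t\le1),\qquad\zeta(q\zeta(t))=\zeta(qt)\quad(t\in\mathbb R).$$

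The second identity holds because $\zeta$ is even and $2$-periodic. Write $Z$ as a product of $O(\kappa)$ powers of two, each at most $l'$. Applying the corresponding maps in turn to $|y|/Z$ gives $\zeta(y)$ in $O(\kappa)$ blocks. We then divide by $Z$.

**Step 4: Lookups.**

Writes go only to prescribed cells, and all written values lie in $[-1,1]$. An invalid argument therefore produces an admissible result, and we need only consider valid ones.

*The class $\mathcal T(L,l)$ with $l\ge L$.* There are at most $2c_0l\le l'$ table entries. Place them, divided by $Z$, in the third interval. A lookup computes an address and reads it, which costs $O(\kappa)$ blocks.

*The class $\mathcal T(L,l)$ with $l<L$.* Use the identity

$$\frac{t_y}{Z^2}=\sum_k\frac{t_k}{Z}\,\varrho\Big(\frac1Z-\Big|\frac yZ-\frac kZ\Big|\Big).\tag{8}$$

All constants on the right are bounded by $1$, so each term costs $O(1)$ blocks. One final amplification by $Z$ costs $O(\kappa)$. Over all tables there are at most $2c_0L$ terms.

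*The class $\mathcal T^{\rm pos}(L,l)$.* Keep the third interval at zero. Split the table into pages of length $l'$, padding the last with zeros. By (7) with $\eta=1/l'$, compute $w$ and $i$ with $y=wl'+i$ and $0\le i<l'$. For each page $k$:

1. Add the page, divided by $Z$, to the third interval, using one column-dependent bias.
2. Read position $i$ of the interval, obtaining $t_{kl'+i}/Z$.
3. Subtract the page with a second bias.

Combine the values read as in (8), with $w$ in place of $y$. A table of length $S$ costs $O(\kappa+S/l)$ blocks. The terms $S/l$ sum to at most $c_0L$.

**Step 5: The output.**

Read the output register into row $a$ and amplify by $Z$, which gives $[y]_1$. Replace row $v$ by $Ma/l$. The first row then sums to $M[y]_1$. The total number of blocks is $O(c_0L)$, which is at most $L$ if $c_0$ is small enough. □

The next lemma is a form of bit extraction.

**Lemma 3** (Storage). *Let $S,m,q\in\mathbb N$ and $y_0,\dots,y_{Sm-1}\in[0,1]$. For any range $Z\ge2(q+Sm)$, there is a program that maps each $I\in\{0,\dots,Sm-1\}$ to a number within $1/q$ of $y_I$. It has $O(1)$ registers, $O(m)$ instructions and one table of length $S$, with absolute implied constants.*

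**Proof.** The map $\theta\mapsto\zeta(q\theta)$ sends each interval $[k/q,(k+1)/q]\subset[0,1]$ onto $[0,1]$. For $0\le w<S$, set $\theta_{w,m-1}=y_{wm+m-1}$. For $i=m-2,\dots,0$, choose $\theta_{w,i}$ in such an interval containing $y_{wm+i}$, with $\zeta(q\theta_{w,i})=\theta_{w,i+1}$. Then $|\theta_{w,i}-y_{wm+i}|\le1/q$.

The table holds the numbers $\theta_{w,0}$. The program computes $w=\lfloor I/m\rfloor$ by (7) with $\eta=1/m$, and sets $i=I-wm$. It looks up $\theta_{w,0}$, iterates the map, and accumulates $\sum_{k<m}\Delta(i-k)\theta_{w,k}=\theta_{w,i}$. □

Let $\mathcal R$ be the set of $F\in C^s([0,1]^d)$ with $\partial^\alpha F(\mathbf 0)=0$ for $|\alpha|\le s$ and

$$|\partial^\alpha F(\mathbf z)-\partial^\alpha F(\mathbf z')|\le\|\mathbf z-\mathbf z'\|_\infty^{\beta-s}\qquad(|\alpha|=s).$$

**Lemma 4** (Dictionary). *There is an integer $\Gamma_0=\Gamma_0(d,\beta)$, equal to $2$ when $\beta\le1$, with the following property. For each $n\in\mathbb N$ there is a list of at most $2^{\Gamma_0n^d}$ functions such that every $F\in\mathcal R$ is uniformly within $Cn^{-\beta}$ of one of them on $[0,1)^d$. On each half-open grid cube of side $1/n$, each listed function is a polynomial in $\mathbf z$ of degree at most $s$, with coefficients bounded by $C$.*

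**Proof.** For $\beta\le1$, use the value $n^{-\beta}\lfloor n^\beta F(\mathbf k/n)\rfloor$ on the cube with lower corner $\mathbf k/n$. The error is at most $2n^{-\beta}$. The integer $\lfloor n^\beta F(\mathbf k/n)\rfloor$ vanishes at $\mathbf k=\mathbf 0$ and changes by at most $1$ between adjacent cubes. Hence at most $3^{n^d}$ functions occur.

For $\beta>1$, the set $\mathcal R$ is bounded in the Hölder space of order $\beta$. By the Kolmogorov–Tikhomirov theorem [26], for $0<\varepsilon\le1$ it contains a uniform $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-d/\beta})$. Take $\varepsilon=n^{-\beta}$, and replace each member of the net by its Taylor polynomials at the lower corners of the cubes. □

**Lemma 5** (Approximation on cubes). *There are constants $\Gamma$ and $C$ with the following property. Let $1\le J\le m\le S$ be integers with $S\ge\Gamma$, and let $S^{-\beta}\le\gamma\le S^\beta$. Let $g_0,\dots,g_{J-1}\in C^s([-\frac12,1]^d)$ satisfy*

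$$|\partial^\alpha g_j|\le S^\beta\quad(|\alpha|\le s),\qquad|\partial^\alpha g_j(\mathbf u)-\partial^\alpha g_j(\mathbf u')|\le\gamma\|\mathbf u-\mathbf u'\|_\infty^{\beta-s}\quad(|\alpha|=s).$$

*For any range $Z\ge S^\Gamma$, there is a program that maps each $(j,\mathbf u)\in\{0,\dots,J-1\}\times[0,\frac12)^d$ to a number within*

$$C\gamma\left(\frac{J}{Sm\log S}\right)^{\beta/d}\tag{9}$$

*of $g_j(\mathbf u)$. It has at most $\Gamma$ registers, $\Gamma m$ instructions and $\Gamma S$ table entries.*

**Proof.** Set

$$K_1=\big\lfloor(Sm/J)^{1/d}\big\rfloor,\qquad K_2=\Big\lfloor\Big(\frac{\log_2S}{\Gamma_0+1}\Big)^{1/d}\Big\rfloor,\qquad K=K_1K_2.$$

If $\Gamma\ge2^{\Gamma_0+1}$, both factors are at least $1$. Then $c\,(Sm\log S/J)^{1/d}\le K\le S^3$, so it suffices to obtain the error $C\gamma K^{-\beta}$.

**Step 1: Encode the functions.**

For $\mathbf k\in\{0,\dots,K_1-1\}^d$, subtracting the Taylor polynomial at $\mathbf z=\mathbf 0$ gives

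$$g_j\Big(\frac{\mathbf k+\mathbf z}{K_1}\Big)=\sum_{|\alpha|\le s}c_{j,\mathbf k,\alpha}\mathbf z^\alpha+\gamma K_1^{-\beta}F_{j,\mathbf k}(\mathbf z),\qquad\mathbf z\in[0,1]^d,\tag{10}$$

with $|c_{j,\mathbf k,\alpha}|\le S^\beta$ and $F_{j,\mathbf k}\in\mathcal R$.

Apply Lemma 4 with $n=K_2$ and number its list from zero. Let $e_{j,\mathbf k}$ be the index of an approximant of $F_{j,\mathbf k}$. Since $2^{\Gamma_0K_2^d}K_2^d\le S$, we have $e_{j,\mathbf k}<S$. For the same reason, for each $\alpha$ one table of length $S$ holds the $\alpha$-coefficients of all listed functions on all $K_2^d$ cubes.

Number the pairs $(j,\mathbf k)$ by $I=jK_1^d+\sum_ik_iK_1^{i-1}<Sm$. Apply Lemma 3, with $q=\lceil4S^{5\beta+1}\rceil$, to each of the arrays

$$\frac{c_{j,\mathbf k,\alpha}+S^\beta}{2S^\beta}\quad(|\alpha|\le s),\qquad\frac{e_{j,\mathbf k}+1/2}{S},$$

padded with zeros. Given $I$, this recovers each $c_{j,\mathbf k,\alpha}$ within $2S^\beta/q\le\gamma K^{-\beta}$. It recovers $e_{j,\mathbf k}+\frac12$ within $\frac14$, so (7) gives $e_{j,\mathbf k}$ exactly.

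**Step 2: Evaluate away from the jumps.**

Call $\mathbf u\in[0,1)^d$ *good* if $\{Ku_i\}\le7/8$ for all $i$. Then $\{K_1u_i\}\le1-1/(8K_2)$. Hence (7) computes, coordinatewise and exactly,

$$\mathbf k=\lfloor K_1\mathbf u\rfloor,\qquad\mathbf z=K_1\mathbf u-\mathbf k,\qquad\mathbf k'=\lfloor K_2\mathbf z\rfloor .$$

Retrieve the Taylor coefficients and $e_{j,\mathbf k}$. Look up the dictionary coefficients at the address $e_{j,\mathbf k}K_2^d+\sum_ik'_iK_2^{i-1}$, and substitute these data in (10). The error is at most

$$C\gamma K^{-\beta}+C\gamma K_1^{-\beta}K_2^{-\beta}\le C\gamma K^{-\beta}.$$

**Step 3: Combine shifted grids.**

Put $\psi_0(t)=\min\{1,\varrho(2\zeta(2t)-\frac12)\}$ and $\psi_1=1-\psi_0$. For $\sigma\in\{0,1\}$, the inequality $\psi_\sigma(t)>0$ implies $\operatorname{dist}(t+\sigma/2,\mathbb Z)>1/8$.

For each $\boldsymbol\sigma\in\{0,1\}^d$, apply Steps 1 and 2 to the functions $g_j(\cdot-\boldsymbol\sigma/(2K))$, which are defined on $[0,1]^d$. Run the resulting program at $\mathbf u+\boldsymbol\sigma/(2K)\in[0,1)^d$. Multiply its output by $\prod_i\psi_{\sigma_i}(Ku_i)$, and sum over $\boldsymbol\sigma$.

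These weights are nonnegative and sum to one. A run with positive weight is at a good point, and a run with zero weight contributes exactly zero. This proves (9).

There are $2^d$ runs. Each uses $\binom{d+s}{s}+1$ retrievals, $\binom{d+s}{s}$ dictionary tables and at most $\Gamma$ further instructions. This gives the stated counts. The constants, the weights, and all quantities in runs with positive weight are bounded by $S^\Gamma$, so none of them is clipped. □

**Proof of Theorem 1.**

**Step 1: Choose and color the charts.**

Put $r=\tau/32$ and $h=r/\sqrt d$. Let $\mathbf x_0,\dots,\mathbf x_{J-1}$ be a maximal subset of $\mathcal M$ with pairwise distances at least $r$. Let $\pi_j$ and $\phi_j$ be the corresponding projections and charts. The balls $B(\mathbf x_j,r/2)$ are disjoint, so (6) gives

$$J\le\frac{V_{\mathcal M}}{\omega_d(r/4)^d}\le\Big(\frac2h\Big)^dV_{\mathcal M}=(64\sqrt d)^d\,\frac{V_{\mathcal M}}{\tau^d}.\tag{11}$$

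The balls $B(\mathbf x_j,r)$ cover the connected set $\mathcal M$. Its Euclidean diameter is therefore at most $2rJ$.

By (6) with radii $9r/2$ and $r/2$, at most $36^d$ centers lie within distance less than $4r$ of a given center, including that center. Greedy coloring splits the centers into at most $36^d$ classes, each with pairwise distances at least $4r$.

**Step 2: Select a chart of each color.**

The inputs of our program are the $(d+1)J$ affine functions

$$E_j(\mathbf x)=\frac{\|\mathbf x-\mathbf x_j\|_2^2-\|\mathbf x-\mathbf x_0\|_2^2}{r^2},\qquad\frac{4\pi_j(\mathbf x)}h .$$

On $\mathcal M$ they are bounded by $4J^2$ and $8\sqrt d\,J$, respectively. This is the only place where the ambient space enters the network. The program computes

$$\delta_j=E_j-\min_iE_i,\qquad\chi_j=\min\{1,\varrho(2-\delta_j)\},\qquad w_j=\min\Big\{\varrho(1-\delta_j),\ 1-\sum_{i<j}w_i\Big\}.$$

Some $\delta_j$ vanishes, so the $w_j$ are nonnegative and sum to one. If $w_j>0$, then $\chi_j=1$. If $\chi_j>0$, then $\|\mathbf x-\mathbf x_j\|_2<\sqrt3\,r<2r$. Hence each color class contains at most one index with $\chi_j>0$.

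For each color class $\mathcal C$, compute

$$w_{\mathcal C}=\sum_{j\in\mathcal C}w_j,\qquad j_{\mathcal C}=\sum_{j\in\mathcal C}j\chi_j,\qquad\mathbf y_{\mathcal C}=\sum_{j\in\mathcal C}\chi_j\,\frac{4\pi_j(\mathbf x)}h .$$

We always have $\|\mathbf y_{\mathcal C}\|_2<8\sqrt d$. Whenever $w_{\mathcal C}>0$, the number $j_{\mathcal C}$ is a valid index and $\mathbf x=\phi_{j_{\mathcal C}}(h\mathbf y_{\mathcal C}/4)$. This step uses at most $\Gamma J$ instructions and registers.

**Step 3: Reduce to cubes.**

Let $\mathcal N=\{\boldsymbol\nu\in\mathbb Z^d:\|\boldsymbol\nu\|_2\le9\sqrt d\}$. Comparing volumes gives $|\mathcal N|\le\omega_d(10\sqrt d)^d\le50^d$. With $\mathbf 1=(1,\dots,1)$, define

$$g_{j,\boldsymbol\nu}(\mathbf u)=\frac1M\,f\Big(\phi_j\Big(h\Big(\mathbf u+\frac{\boldsymbol\nu-\mathbf 1}4\Big)\Big)\Big),\qquad\mathbf u\in[-\tfrac12,1]^d,\quad\boldsymbol\nu\in\mathcal N.$$

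The argument of $\phi_j$ has norm at most $3h\sqrt d=3r<\tau/8$, so this is well defined. The integer translates of $\Delta$ form a partition of unity. Therefore

$$\frac{f(\mathbf x)}M=\sum_{\mathcal C}\sum_{\boldsymbol\nu\in\mathcal N}\Big(w_{\mathcal C}\prod_{i=1}^d\Delta(y_{\mathcal C,i}-\nu_i)\Big)\,g_{j_{\mathcal C},\boldsymbol\nu}\Big(\frac{\mathbf y_{\mathcal C}-\boldsymbol\nu+\mathbf 1}4\Big),\tag{12}$$

where terms with zero weight are read as zero. The weights sum to one. In every term with positive weight, the argument lies in $(0,\frac12)^d$.

Suppose that $m$ and $S$ are integers with

$$J\le m\le S,\qquad S\ge\Gamma,\qquad S\ge16(\tau+1/\tau).\tag{13}$$

Fix $\boldsymbol\nu$. We claim that the functions $g_{j,\boldsymbol\nu}$ satisfy the hypotheses of Lemma 5 with $\gamma=(2r)^\beta$. Their derivatives of order $k\le s$ are bounded by $h^k\le S^\beta$. For $\beta\le1$, their Hölder constant in the maximum norm is at most $(2h\sqrt d)^\beta=\gamma$, by Lemma 1. For $\beta>1$, it is at most $h^s(h\sqrt d)^{\beta-s}\le\gamma$. Finally, (13) gives $S^{-\beta}\le\gamma\le S^\beta$.

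Replace each function value in (12) by a call to the program of Lemma 5. There are at most $1800^d$ calls. After enlarging $\Gamma$, which we now fix, the whole program has at most $\Gamma J$ registers, $\Gamma m$ instructions and $\Gamma S$ table entries. It works for every range $Z\ge S^\Gamma$. By (9) and (11), its output differs from $f(\mathbf x)/M$ by at most

$$C(2r)^\beta\Big(\frac2h\Big)^\beta\Big(\frac{V_{\mathcal M}}{Sm\log S}\Big)^{\beta/d}=C(4\sqrt d)^\beta\Big(\frac{V_{\mathcal M}}{Sm\log S}\Big)^{\beta/d}.\tag{14}$$

The reach has cancelled.

**Step 4: Fit the program into the network.**

Let $\Gamma_1=2\Gamma^2/c_0$ and set

$$S=\Big\lfloor\frac W{\Gamma_1}\Big\rfloor,\qquad m=\Big\lfloor\frac{L\log l}{\Gamma_1\log W}\Big\rfloor .$$

Let $Z$ be the power of two in $[W^\Gamma,2W^\Gamma)$. For $L,l\ge3$ we have $\max\{L,l\}\le W\le\max\{L,l\}^2$. Since $t/\log t$ increases for $t\ge3$, it follows that

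$$\tfrac12\min\{L,l\}\le\frac{L\log l}{\log W}\le W.$$

Choose $C_1(d,\beta)$ large enough. Then (3) and (11) imply (13), and also $\Gamma J\le c_0l$ and $S\ge\sqrt W$. Since $\log Z\le2\Gamma\log W$, we have

$$\Gamma m\le\frac{c_0L\log l}{\log Z},\qquad\Gamma S\le c_0W.$$

Lemma 2 now gives a $\max\{4,M\}$-bounded network, and $U$ has at most $(d+1)J$ nonzero rows. Clipping the output to $[-1,1]$ does not increase the error, because $|f/M|\le1$. Finally,

$$Sm\log S\ge\frac{WL\log l}{8\Gamma_1^2},\qquad(8\Gamma_1^2)^{\beta/d}\le C.$$

The last constant is absolute for $\beta\le1$, because then $\Gamma_1\le C^d$. Substituting in (14) and multiplying by $M$ proves (4). □

### 3.2. Proof of Theorem 2

We use the standard covering and sign-counting methods; see [6,7,14]. The second relies on the following form of Warren's bound.

**Lemma 6** ([23, Theorem 8.3]). *Let $P_1,\dots,P_k$ be real polynomials of degree at most $\delta\ge1$ in $w\le k$ variables. The vector $(\mathbf 1_{\{P_i>0\}})_{i\le k}$ takes at most $2(2ek\delta/w)^w$ values.*

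**Proof of Theorem 2.** Put $W'=W+D_0l$ and $n=W'L\Lambda$. Note that $\Lambda\ge1$. Let $A$ be a sufficiently large absolute multiple of $1+\beta$, and define $\rho$ by

$$An\,\omega_d(2\rho)^d=V_{\mathcal M}.$$

Then $\rho\ge\frac{\sqrt d}{10}(V_{\mathcal M}/(An))^{1/d}$. Increasing $N_1$ makes $\rho$ as small as needed. In particular, we assume $\rho\le\min\{1,\tau/4\}$.

**Step 1: Construct test functions.**

Let $\mathbf z_1,\dots,\mathbf z_p$ be a maximal $\rho$-separated subset of $\mathcal M$. By (6), $p\ge An$. We claim that, with $\varepsilon=cM\rho^\beta$, every $\boldsymbol\sigma\in\{0,1\}^p$ admits a function $f_{\boldsymbol\sigma}\in\mathcal H(\beta,\mathcal M,M)$ such that

$$f_{\boldsymbol\sigma}(\mathbf z_i)=3\varepsilon\sigma_i\qquad(1\le i\le p).$$

For $\beta\le1$, take $c=1/3$ and $f_{\boldsymbol\sigma}(\mathbf x)=M\max_i\sigma_i\,\varrho(\rho-\|\mathbf x-\mathbf z_i\|_2)^\beta$.

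For $\beta>1$, fix a smooth function $\eta$ with $\eta(0)=1$ that vanishes on $[1/9,\infty)$. Take

$$f_{\boldsymbol\sigma}(\mathbf x)=3\varepsilon\sum_i\sigma_i\,\eta\big(\|\mathbf x-\mathbf z_i\|_2^2/\rho^2\big).$$

The summands have disjoint supports. For a tangent chart $\phi$, consider the map $\mathbf u\mapsto(\phi(\rho\mathbf u)-\mathbf z_i)/\rho$. It has norm at most $1$ on the support of the $i$-th summand, and its first derivatives have norm at most $2$. By compactness of $\mathcal M$, its derivatives of orders $2,\dots,s+1$ have norm at most $1$ for small $\rho$, uniformly over the charts.

The chain rule now gives $|\partial^\alpha(f_{\boldsymbol\sigma}\circ\phi)|\le C\varepsilon\rho^{-|\alpha|}$ for $|\alpha|\le s+1$. Increments of the derivatives of order $s$ are thus bounded by

$$C\varepsilon\rho^{-s}\min\{1,\|\mathbf u-\mathbf u'\|_2/\rho\}\le C\varepsilon\rho^{-\beta}\|\mathbf u-\mathbf u'\|_2^{\beta-s}.$$

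The claim follows for small $c$.

By the lower bound on $\rho$, it suffices to find one $f_{\boldsymbol\sigma}$ that no $R$-bounded network approximates with error less than $\varepsilon$. Suppose instead that each $f_{\boldsymbol\sigma}$ has such an approximant $T_{\boldsymbol\sigma}$. We show that $p\le C(1+\beta)n$ with $C$ absolute, which contradicts the choice of $A$. In the remaining steps, all constants $C$ are absolute.

Pad the networks with zeros to $L$ blocks and width five. The feed-forward depths leave at most $3^L$ architectures. The restriction of $H_0$ to $\mathcal M$ depends linearly on $l(D_0+5)$ real parameters. Each architecture is therefore described on $\mathcal M$ by $w=\lceil CW'\rceil$ parameters, some of which may be unused.

**Step 2: The case $\Lambda=\log(lR)$.**

A block consists of a bounded number of matrix products, sums and ReLUs. On the set where its parameters and input entries are bounded by $R$, it is jointly Lipschitz in the maximum norm, with constant $\lambda=(lR)^C$.

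Consider two $R$-bounded networks with the same architecture. Suppose that their block parameters, and their initial states on $\mathcal M$, differ by at most $\delta$. By induction over the blocks, their outputs differ by at most $l\lambda^L\delta$.

Take $\delta=\min\{1,\varepsilon\}/(l\lambda^L)$. Distinct networks $T_{\boldsymbol\sigma}$ differ by more than $\varepsilon$ at some $\mathbf z_i$. For each architecture, their block parameters and initial states therefore form a $\delta$-separated subset of a ball of radius $R$, in a normed space of dimension at most $w$. Comparing volumes gives $2^p\le3^L(3R/\delta)^w$. Hence

$$p\le CW'\big(L\Lambda+\max\{0,\log(1/\varepsilon)\}\big).$$

We have $\log n\le\log(2+2D_0)+4L\Lambda$. Thus $\log(1/\varepsilon)\le4\beta L\Lambda+C'$, where $C'$ depends only on $\mathcal M,\beta,M$. Since $L\Lambda\ge L\log(2l)$, a large $N_1$ ensures $C'\le L\Lambda$. It follows that $p\le C(1+\beta)n$.

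**Step 3: The cases $\Lambda=L+\log l$ and $\Lambda=l^2$.**

Put $t=p/w$. We may assume $t\ge1$. Thresholding the networks $T_{\boldsymbol\sigma}$ at $3\varepsilon/2$ produces all $2^p$ patterns on the points $\mathbf z_i$.

Each block has at most three successive stages of ReLU gates, with at most $3l^2$ gates per stage. Once the on/off states of the earlier gates are fixed, each gate input and the network output are polynomials in the parameters. A block raises the degree from $\delta$ to at most $3\delta+6$. All degrees are therefore at most $4\cdot3^L$.

Apply Lemma 6 one stage at a time, and then to the thresholded outputs. This gives

$$2^p\le3^L\Big(2\big(24e\,l^2\,3^L\,t\big)^w\Big)^{3L+1}.$$

So $t\le CL(L+\log l+\log t)$. Since $CL\log t\le t/2+CL\log(2CL)$, we obtain $t\le CL(L+\log l)$.

Alternatively, list the polynomials that arise from all on/off assignments of the at most $9l^2L$ gates. There are at most $2^{18l^2L}$ per point, and their signs determine the thresholded output. One application of Lemma 6 gives

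$$2^p\le3^L\cdot2\big(8e\,3^L\,2^{18l^2L}\,t\big)^w,$$

and hence $t\le Cl^2L$.

In both cases $p\le CW'L\Lambda=Cn$, which completes the proof. □

## 4. Conclusions

For single-head ReLU-transformers with token dimension five and polynomially bounded weights and states, the optimal uniform error on Hölder classes over a $d$-dimensional manifold has order $(WL\log l)^{-\beta/d}$. It is attained with weights and states bounded by a constant. The upper bound does not involve the ambient dimension, and for $\beta\le1$ its dependence on the intrinsic dimension and the volume is sharp up to an absolute factor.

Three limitations remain. With no bound on weights or states, our upper and lower bounds match only when $l=O(1)$ or $L=O(\log l)$. For instance, the unrestricted optimal error of $\mathcal T(N,N)$ is located only between the orders $N^{-3\beta/d}$ and $(N^2\log N)^{-\beta/d}$. Like other constructions based on bit extraction, ours uses real parameters to high precision and does not address training. Finally, the proof does not cover softmax attention.

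## References

1. Vaswani, A.; et al. Attention is all you need. *NeurIPS* **2017**.
2. Shi, J.; Labate, D. Dimension-independent approximations on low-dimensional manifolds using transformers. Preprint, **2026**.
3. Shaham, U.; Cloninger, A.; Coifman, R.R. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* **2018**, *44*, 537–557.
4. Chen, M.; Jiang, H.; Liao, W.; Zhao, T. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Inf. Inference* **2022**, *11*, 1203–1253.
5. Labate, D.; Shi, J. Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks. *Neural Netw.* **2024**, *174*, 106223.
6. Bartlett, P.L.; Maiorov, V.; Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* **1998**, *10*, 2159–2173.
7. Bartlett, P.L.; Harvey, N.; Liaw, C.; Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **2019**, *20*(63).
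8. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Netw.* **2017**, *94*, 103–114.
9. Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT* **2018**.
10. Siegel, J.W. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. arXiv:2211.14400.
11. Shen, Z.; Yang, H.; Zhang, S. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* **2022**, *157*, 101–135.
12. Nagler, T.; Langer, S. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
13. Ou, W.; Schenkel, P.; Bölcskei, H. Three quantization regimes for ReLU networks. arXiv:2405.01952.
14. Ou, W.; Bölcskei, H. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
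15. Havrilla, A.; Liao, W. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS* **2024**.
16. Shi, Z.; Liao, W. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. arXiv:2605.08811.
17. He, X.; Jiao, Y.; Lu, X.; Yang, J.Z. Approximation error upper and lower bounds for Hölder class with transformers. arXiv:2605.07463.
18. de Feo, F. Approximation theory for transformers. arXiv:2612.28866.
19. Hong, Y.; Ko, S.; Song, C. Transformers subsume MLPs: Direct transfer of approximation rates. arXiv:2612.42868.
20. Yang, C.; Srebro, N.; Li, Z. Tight sample complexity of transformers. arXiv:2606.09731.
21. Giannou, A.; Rajput, S.; Sohn, J.; Lee, K.; Lee, J.D.; Papailiopoulos, D. Looped transformers as programmable computers. *ICML* **2023**.
22. Telgarsky, M. Benefits of depth in neural networks. *COLT* **2016**.
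23. Anthony, M.; Bartlett, P.L. *Neural Network Learning: Theoretical Foundations*; Cambridge University Press, **1999**.
24. Federer, H. Curvature measures. *Trans. Amer. Math. Soc.* **1959**, *93*, 418–491.
25. Boissonnat, J.-D.; Lieutier, A.; Wintraecken, M. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* **2019**, *3*, 29–58.
26. Kolmogorov, A.N.; Tikhomirov, V.M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **1959**, *14*(2), 3–86.
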